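# The Cost of Exact Invariance: A Square-Root Law and a Computational Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harder learning becomes when the predictor must be *exactly* invariant under a finite group $G$ whose elements we can apply to the data. For methods based on averaging, exact invariance is known to take order $|G|$ transformations per prediction, while approximate invariance takes order $\log|G|$. We settle the question for arbitrary algorithms: up to factors linear in the input length, the worst-case cost is $\sqrt{|G|}$, for every finite group. The upper bound applies to any learner and any action, with no loss in accuracy or sample size. The lower bound is unconditional, holds for threshold functions, and survives training budgets polynomial in $|G|$. We also give a separation when the learner receives the code of the action. Assuming subexponentially secure obfuscation and one-way functions, and hardness of the decisional Diffie–Hellman problem, no polynomial-time algorithm learns an invariant threshold by an exactly invariant hypothesis of any form.

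## 1 Introduction

Many prediction problems come with a group of transformations that leave the label unchanged. Often, all that a learning algorithm has is a routine that applies these transformations. The routine is enough to augment the training set and to average predictions over a few random transformations. The resulting predictor is nearly invariant, but it can still give different answers on two versions of the same input.

Removing every such inconsistency appears much more expensive. Averaging over the whole group works, but the group may be exponentially large. Invariant architectures and canonical forms are faster, but they are designed for particular actions.

Tahmasebi and Weber (2026a) asked what exact symmetry costs in comparison with approximate symmetry. They answered the question for schemes that replace a model by a fixed weighted combination of its translates. For sufficiently rich function classes, exactness needs a number of terms linear in $|G|$, and approximation needs only logarithmically many. A general algorithm has more freedom. It can choose transformations adaptively, combine the results nonlinearly, retrain the model, or inspect the code of the action. This leaves the following question.

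> **If an invariant target is easy to learn and the group is easy to apply, what does it cost to learn an exactly invariant predictor?**

We answer it both for black-box access to the action and for access to its code.

- We make any learner exactly invariant with $O(n\sqrt{|G|})$ transformations per prediction, where $n$ is the input length. Thus the linear bound for averaging does not extend to general algorithms.
- We prove that every black-box method needs $\Omega(\sqrt{|G|}/n)$ transformations per prediction in the worst case, for every finite group.
- Under cryptographic assumptions, we prove that access to the code does not give a polynomial-time method. The hard class is the class of thresholds, and the hypothesis may be any circuit.

## 2 Related Work

Exact invariance can be imposed by frame averaging (Puny et al., 2022) or canonicalization (Kaba et al., 2023). Dym et al. (2024) study the continuity of these methods, and Sverdlov et al. (2026) their generalization. Soleymani et al. (2026) obtain exact invariance in polynomial time for Sobolev regression and for finite-dimensional function spaces. Tahmasebi and Weber (2026a,b) study the symmetrization of a given model. The first of these two papers contains the lower bound closest to ours. We know of no earlier bound for this question that covers all algorithms.

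Shao et al. (2022) study the sample complexity of PAC learning under invariances. Kiani et al. (2024) show that some symmetric classes remain hard to learn, and a recent preprint (*The Cost of Symmetry*, 2026) treats universality and hardness for permutation-invariant networks. In our setting the class is easy to learn and no architecture is prescribed. The style of our separation is closer to the cryptographic separations for private learning of Bun and Zhandry (2016) and Bun et al. (2024).

Blass and Gurevich (1984) and Fortnow and Grochow (2011) compare the complexity of equivalence testing, complete invariants, and canonical forms. Hardness of these tasks does not directly imply our lower bounds. A learner needs only one invariant bit, and our target computes such a bit in linear time.

Our algorithm uses the rho walk of Pollard (1978). Merging walks have been used to reach agreement with few queries by Benjamini et al. (2005), Dinur et al. (2018), and Boyle et al. (2022). Composing random maps until all trajectories meet is the idea behind the sampler of Propp and Wilson (1996). Our lower bounds use the generic-group argument of Shoup (1997), the punctured programs of Sahai and Waters (2014), and the input-by-input hybrid argument of Canetti et al. (2015). The main new ingredient is a reduction from orbit testing to exactly invariant learning of thresholds.

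## 3 Background and Problem Statement

**Notation.** The input space is $X=\{0,1\}^n$, whose elements we also read as binary integers. The group is $G=\{g_0,\dots,g_{m-1}\}$, of order $m\ge2$. The orbit of $x$ is $Gx$. The group average of $\varphi:X\to[0,1]$ is $\bar\varphi(x)=\frac1m\sum_{g}\varphi(gx)$. A *threshold* is a function $x\mapsto\mathbf 1[x\ge\theta]$. Logarithms are binary.

**Problem statement.** An *instance* for a class $\mathcal C$ of Boolean functions consists of an action of $G$ on $X$, an invariant target $c\in\mathcal C$, and a distribution $D$ on $X$. A randomized learner receives independent examples $(x,c(x))$ with $x\sim D$, and outputs a deterministic program $h$. It *succeeds with error $\varepsilon$* if

$$
h(gx)=h(x)\quad\text{for all }g\in G,\ x\in X,
\qquad\text{and}\qquad
\Pr_{x\sim D}[h(x)\ne c(x)]\le\varepsilon .
$$

Dropping the first condition gives ordinary distribution-free PAC learning.

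**Oracles.** We consider two kinds of access to the action.

- In the *oracle model*, both the learner and $h$ may call $(i,x)\mapsto g_ix$. The *training cost* is the number of examples plus the number of calls made by the learner. The *prediction cost* is the largest number of calls in one evaluation of $h$. Other computation is free.
- In the *circuit model*, the learner receives $m$ and a circuit for $(i,x)\mapsto g_ix$, and outputs a circuit $h$. It is efficient if its running time is polynomial in the length of this input and in $1/\varepsilon$.

**Approximate invariance.** As a baseline, augmentation and voting already give correct predictions on whole orbits for most of the data. We include a proof of this standard fact in Appendix C.1.

**Proposition 3.1.** *Suppose $\mathcal C$ has a PAC learner with error $\varepsilon/4$ and failure probability $\delta$. With one call per example and $O(n+\log(1/\delta))$ calls per prediction, one obtains a predictor $h$ that, with probability at least $1-2\delta$, satisfies*

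$$\Pr_{x\sim D}\big[\,h(gx)\neq c(x)\text{ for some }g\in G\,\big]\le\varepsilon .$$

## 4 Main Results

We begin with the upper bound. Running times refer to a random-access machine.

**Theorem 4.1 (Exact invariance at square-root cost).** *Given $m$, $n$ and $\delta\in(0,1/2)$, one can sample a deterministic oracle program $\kappa:X\to X$, without making any calls, so that for every action the following holds with probability at least $1-\delta$:*

$$\kappa(x)\in Gx\quad\text{and}\quad\kappa(gx)=\kappa(x)\qquad\text{for all }g\in G,\ x\in X .$$

*Moreover:*

1. *One evaluation of $\kappa$ makes $O(\sqrt m\,(n+\log(1/\delta)))$ calls. Sampling and evaluating $\kappa$ take time $\sqrt m\cdot\operatorname{poly}(n,\log m,\log(1/\delta))$.*
2. *Every PAC learner becomes an exactly invariant learner with the same sample size and error, using one evaluation of $\kappa$ per example and per prediction. Its failure probability grows by at most $\delta$.*
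3. *For every $\varphi:X\to[0,1]$, one obtains with probability at least $1-2\delta$ an exactly invariant function within $\varepsilon$ of $\bar\varphi$ everywhere. It uses one evaluation of $\kappa$ and $O(\varepsilon^{-2}(n+\log(1/\delta)))$ further calls and evaluations of $\varphi$.*

The exponent $1/2$ cannot be improved, whatever the structure of the group.

**Theorem 4.2 (The square root is necessary).** *For every $\beta\in(0,1]$ there is a constant $C$ with the following property. For every group of order $m\ge2$ and every integer $t\ge1$, there is $n\le C\log(tm)$ such that the following holds in the oracle model. If a learner for thresholds on $\{0,1\}^n$ has training cost at most $t$ and prediction cost at most $q$, and succeeds with error $1/4$ with probability at least $\beta$ on every instance, then*

$$q\ \ge\ \frac{\sqrt{\beta m/32}-1}{\lceil16/\beta\rceil\, n}.$$

For example, take $t=m^{100}$. Then $n=O(\log m)$, and the optimal prediction cost lies between $\Omega(\sqrt m/\log m)$ and $O(\sqrt m\log m)$. On the same instances, Proposition 3.1 needs only $O(\log m)$ calls.

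Our last result removes the black-box restriction. Its assumptions are stated in Appendix B.

**Theorem 4.3 (Computational separation).** *Assume that subexponentially secure indistinguishability obfuscation and one-way functions exist, and that the decisional Diffie–Hellman problem has no randomized polynomial-time algorithm. Fix $\beta\in(0,1]$. Then no efficient learner for thresholds in the circuit model succeeds with error $1/4$ with probability at least $\beta$ on every instance. This holds even if $G$ is cyclic of prime order and $D$ is invariant.*

Together, these results answer the question of the introduction.

> **With black-box access, exact invariance costs about $\sqrt{|G|}$ transformations per prediction in the worst case. Under the assumptions of Theorem 4.3, it can make an easy learning problem intractable even when the code of the action is public.**

**Remark 4.4.** Theorem 4.3 needs some complexity assumption. If $\mathsf P=\mathsf{NP}$, the least point of an orbit can be computed in polynomial time and used in place of $\kappa$. Both lower bounds extend to real-valued predictors with mean absolute error at most $1/8$, since rounding at $1/2$ preserves exact invariance.

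## 5 Algorithm and Proof Sketch

**Merging walks.** Assign a random group element $R(x)$ to each input, and repeatedly move from $x$ to $R(x)x$. On each orbit this is a random mapping, so a walk enters a cycle after about $\sqrt m$ steps at most. Two walks in the same orbit reach the same cycle with constant probability. Returning the least point of the cycle therefore merges any given pair with constant probability.

Points that have merged stay merged under every later map. After $O(n+\log(1/\delta))$ independent rounds, all pairs in all orbits have merged with probability at least $1-\delta$.

---

**Algorithm 1: Canonicalization by merging walks**

**Setup.** Let $L$ be the least power of two with $L\ge8\sqrt m$, and let $r=\lceil4n+2\log(1/\delta)\rceil$. Sample and store independent hash functions $R_1,\dots,R_r:X\to G$ from the family in Lemma C.3.

**Input:** $x\in X$. **Output:** $\kappa(x)$.

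1. For $j=1,\dots,r$:
   - Set $x_0=x$, and compute $x_{i+1}=R_j(x_i)\,x_i$ for $0\le i<2L$.
   - Replace $x$ by $\min\{x_L,\dots,x_{2L}\}$.
2. Return $x$.

---

**A track with walls.** For the lower bounds, we start from a *base action* of $G$ on $Y=\{0,1\}^\ell$ and two points $u_0,u_1\in Y$. We will use a learner to decide whether these points share an orbit.

Fix integers $S,Z\ge2$. Let $M$ be the least power of two with $M\ge S^2|Y|$. Put $B=S!\,M$, and let $N$ be the least power of two with $N\ge(Z+1)B$.

A particle on a track has a state $\omega=(v,\sigma)$, consisting of a position $v\in\{0,\dots,N-1\}$ and a direction $\sigma\in\{+1,-1\}$. There is a wall at each end of the track. A set $W\subseteq\{1,\dots,Z\}$ specifies additional walls, between $zB-1$ and $zB$ for each $z\in W$. One step of the particle is

$$
T(v,\sigma)=\begin{cases}(v+\sigma,\sigma)&\text{if no wall separates }v\text{ from }v+\sigma,\\(v,-\sigma)&\text{otherwise.}\end{cases}
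$$

Given *offsets* $e:Y\to\{0,\dots,2M-1\}$, define the *lifted action*

$$g\cdot(\omega,u)=\big(T^{\,e(gu)-e(u)}\omega,\ gu\big).\tag{1}$$

This is a skew product in the sense of ergodic theory. We encode $(v,\sigma,u)$ in $n=\log N+1+\ell$ bits, with $v$ in the leading bits. For $u\in Y$, define the two *endpoints*

$$x^0(u)=((0,+1),u),\qquad x^1(u)=((ZB,+1),u).$$

Each $z\in W$ gives an invariant threshold $\mathbf 1[v\ge zB]$, which labels the endpoints $0$ and $1$. Training examples come from orbits of endpoints, so we can label them without knowing where the walls are.

**What exactness reveals.** An accurate hypothesis must switch from $0$ to $1$ somewhere along the track above $u_0$. It can safely switch at a wall, but the walls will be hard to find. If it switches far from any wall and $u_1\in Gu_0$, invariance forces a matching switch above $u_1$, displaced by exactly $d=e(u_1)-e(u_0)$. The following test checks for this.

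---

**Algorithm 2: $\operatorname{Test}(h,u_0,u_1,d)$**

1. Write $H(v)=h((v,+1),u_0)$. Reject unless $H(0)=0$ and $H(ZB)=1$.
2. For $j=1,\dots,S-1$, bisect over the multiples of $j$ in $[0,ZB]$ to find $v_j$ with $H(v_j)=0$ and $H(v_j+j)=1$.
3. Accept if, for every $j$, both $h(T^d(v_j,+1),u_1)=0$ and $h(T^d(v_j+j,+1),u_1)=1$. Otherwise reject.

---

Step 2 is well defined because $j$ divides $B$. It does not require $H$ to be monotone.

**Hiding the displacement.** Suppose instead that $u_1\notin Gu_0$. Adding a constant $s$ to the offsets on $Gu_1$ leaves the action (1) unchanged, but replaces $d$ by $d+s$. If the offsets are random and $M$ is large, it also barely changes their distribution. The learner therefore cannot favor $d$ over $d+1,\dots,d+S-1$. When $W$ is empty, at most one of these $S$ values passes the test, so the test rarely accepts.

In the oracle model we use truly random offsets. In the circuit model we use pseudorandom offsets and obfuscate the circuit for (1).

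**Example 5.1 (The offsets must be hidden).** The state $T^{-e(u)}\omega$ is invariant under (1). A learner that knew $e$ could compare the position of this state with $ZB/2$. That would give an exactly invariant predictor that is correct on all endpoints, without locating any wall.

## 6 Conclusion

We determined the worst-case black-box cost of exact invariance for every finite group, up to factors linear in the input length. It is quadratically smaller than the cost of full averaging and exponentially larger than the cost of approximate invariance. Under cryptographic assumptions, a superpolynomial gap remains when the action is given by a circuit, even for thresholds.

## Appendix A. Discussion and Future Directions

Our lower bounds concern general-purpose methods, which must handle every action of the given group. The hard actions are built for the proof. They do not imply hardness for a particular familiar action, such as permuting coordinates or rotating point clouds. A separation for one fixed, natural action remains open.

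The bounds in Theorems 4.1 and 4.2 differ by a factor of order $n^2$. We also do not know whether obfuscation can be removed from Theorem 4.3. It is used only to hide the offsets in Lemma C.7.

## Appendix B. Background

Only Theorem 4.3 uses the assumptions below.

### B.1 Obfuscation and Puncturable Functions

We assume that there is a constant $\gamma\in(0,1]$ for which the following two primitives exist. In each security statement, $\pi$ is any polynomial, $\lambda$ is sufficiently large in terms of $\pi$, and all lengths and circuit sizes, including that of the distinguisher, are at most $\pi(\lambda)$.

**Indistinguishability obfuscation.** A randomized polynomial-time algorithm $\operatorname{Obf}(1^\lambda,C)$ returns a circuit computing the same function as $C$. If $C$ and $C'$ have equal size and compute the same function, their obfuscations can be distinguished with advantage at most $2^{-\lambda^\gamma}$.

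**Puncturable pseudorandom functions.** For given input and output lengths, one can efficiently sample a key $\mathsf k$ defining an efficiently computable function $F_{\mathsf k}$. For each input $j$, one can derive a punctured key $\mathsf k\{j\}$ that efficiently computes $F_{\mathsf k}$ on all inputs other than $j$. For every fixed $j$, the pair $(\mathsf k\{j\},F_{\mathsf k}(j))$ can be distinguished from $(\mathsf k\{j\},\rho)$, with $\rho$ independent and uniform, with advantage at most $2^{-\lambda^\gamma}$.

The second primitive follows from subexponentially secure one-way functions by the construction of Goldreich et al. (1986); see Boneh and Waters (2013). For constructions of the first, see Jain et al. (2021).

### B.2 The Decisional Diffie–Hellman Problem

An input consists of primes $p,m$ with $m\mid p-1$, and elements $a,b,a',b'$ of the order-$m$ subgroup of $\mathbb Z_p^*$, with $a\ne1$. It is a yes-instance if $(a',b')=(a^z,b^z)$ for some integer $z$.

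We assume that no randomized polynomial-time algorithm answers correctly with probability at least $2/3$ on every input. The usual average-case assumption implies this.

## Appendix C. Proofs

### C.1 Approximate Invariance

**Lemma C.1.** *Fix $\varphi:X\to[0,1]$. Let $a_1,\dots,a_k$ be independent uniform elements of $G$, where $k\ge(n+1+\ln(1/\delta))/(2\varepsilon^2)$. With probability at least $1-\delta$,*

$$\Big|\frac1k\sum_{j=1}^k\varphi(a_jx)-\bar\varphi(x)\Big|<\varepsilon\qquad\text{for all }x\in X .$$

*Proof.* By Hoeffding's inequality and a union bound, the failure probability is at most $2^{n+1}\exp(-2k\varepsilon^2)\le\delta$. ∎

*Proof of Proposition 3.1.* Apply an independent uniform group element to each example. The labels remain correct because $c$ is invariant. With probability at least $1-\delta$, the PAC learner returns $h_0$ with

$$\mathbb E_{x\sim D}|\bar h_0(x)-c(x)|=\Pr_{x\sim D,\,g}[h_0(gx)\ne c(x)]\le\varepsilon/4 .$$

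By Markov's inequality, $|\bar h_0(x)-c(x)|<1/4$ outside a set of mass at most $\varepsilon$. This condition depends only on the orbit of $x$.

Apply Lemma C.1 to $h_0$ with accuracy $1/4$, and let $h$ round the sampled average at $1/2$. Then $h$ is correct on every orbit that satisfies the condition. ∎

### C.2 The Upper Bound

For $R:X\to G$, put $\psi(x)=R(x)x$. Let $\Phi_R(x)=\min\{\psi^L(x),\dots,\psi^{2L}(x)\}$ denote one round of Algorithm 1.

Fix distinct points $x,x'$ in an orbit $O$, and explore $\psi$ as follows. Follow the walk from $x$ until it returns to a visited point. Then follow the walk from $x'$ until it reaches any visited point, stopping at once if $x'$ has already been visited. Let $J$ be the number of distinct points visited. This is also the number of values of $R$ that were read.

Say that the walks *merge* if the second one ends on the first, and *split* otherwise. Let $E$ be the event that they merge and $J\le L$. On $E$, both walks enter the same cycle within $L$ steps, and this cycle has length at most $L$. Hence $\Phi_R(x)=\Phi_R(x')$ on $E$. The event $E$ is determined by the first $L$ values read.

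**Lemma C.2.** *If $R$ is a uniformly random function, then $\Pr[E]\ge0.49$.*

*Proof.* Put $s=|O|\le m$. The restriction of $\psi$ to $O$ is a uniformly random map from $O$ to itself. For $2\le k\le s$, let

$$w_k=\frac{(s-2)!}{(s-k)!\,s^k}.$$

Consider outcomes in which the first walk visits $i\ge1$ points and avoids $x'$, and the second visits $j\ge1$ further points. The first walk can close on any of its $i$ points. The second can end on any of those $i$ points, or on any of its own $j$ points. So these outcomes contribute probability $w_{i+j}\,i^2$ to merging and $w_{i+j}\,ij$ to splitting. For each $k$,

$$\sum_{i+j=k}i^2=\sum_{i+j=k}\frac{i^2+j^2}{2}\ge\sum_{i+j=k}ij .$$

In all other outcomes $x'$ lies on the first walk, so the walks merge. Therefore $\Pr[E]\ge\frac12\Pr[J\le L]$.

The values of $\psi$ read during the exploration are independent and uniform in $O$. Extend them to an infinite sequence of such values. If each half of the first $L$ values contains a repetition, then the exploration ends within $L$ reads. Since $L/2\ge4\sqrt m$,

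$$\Pr[J>L]\le2\exp\Big(-\frac{(L/2)(L/2-1)}{2s}\Big)\le2\exp(-6)<0.01 .$$

The claim follows. ∎

We next replace the random function by one that is fast to evaluate, using the standard device of splitting the inputs into buckets.

**Lemma C.3.** *There is a distribution on functions $R:X\to G$, independent of the action and of $x,x'$, for which $\Pr[E]\ge2/5$. A function can be sampled in time $L\cdot\operatorname{poly}(n,\log m)$ and evaluated in time $\operatorname{poly}(n,\log m)$.*

*Proof.* Put $w=n+2\lceil\log m\rceil+12$ and $k=\log L+5$, and view $X$ as a subset of $\mathbb F_{2^w}$. Sample independent uniform polynomials $P,P_0,\dots,P_{L-1}$ of degree at most $k$ over this field. The values of each polynomial are uniform and $(k+1)$-wise independent.

The *bucket* $b(y)$ of a point $y$ is given by the first $\log L$ bits of $P(y)$. Read $P_{b(y)}(y)$ as an integer, reduce it modulo $m$, and let $R(y)$ be the group element with that index.

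Truncate the exploration after $L$ reads. Given $P$, each new value $P_{b(y)}(y)$ is uniform and independent of the earlier ones, as long as no bucket has received more than $k$ points. We can therefore couple the exploration with one driven by fresh uniform field elements independent of $P$. The two agree unless $k+1$ of the points read by the latter share a bucket. This has probability at most

$$\binom L{k+1}L^{-k}\le\frac L{(k+1)!}\le\frac L{2^k}=\frac1{32}.$$

Reducing $L$ uniform field elements modulo $m$ gives a sequence within total variation distance $Lm/2^w<0.01$ of uniform, since $L\le16\sqrt m$. Thus $\Pr[E]\ge0.49-1/32-0.01>2/5$. ∎

*Proof of Theorem 4.1.* Algorithm 1 computes $\kappa=\Phi_{R_r}\circ\dots\circ\Phi_{R_1}$. Each factor maps every orbit into itself, so $\kappa(x)\in Gx$.

Fix two points in one orbit. If their images are still distinct before a round, that round makes them equal with conditional probability at least $2/5$. They therefore remain distinct with probability at most $(3/5)^r\le2^{-r/2}\le\delta\,4^{-n}$. A union bound over pairs proves the main assertion.

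The algorithm makes $2Lr$ calls, and Lemma C.3 gives the time bounds. This proves item 1.

For item 2, sample $\kappa$ independently of the data and train on $(\kappa(x),c(x))$. Given $\kappa$, these are independent examples from the image of $D$ under $\kappa$. They are correctly labeled because $c(\kappa(x))=c(x)$. If the learner returns $h_0$, output $h_0\circ\kappa$. Its error under $D$ equals the error of $h_0$ under the image distribution, and it is invariant whenever $\kappa$ is.

For item 3, output $x\mapsto\frac1k\sum_j\varphi(a_j\kappa(x))$. The claim follows from Lemma C.1 and the identity $\bar\varphi(\kappa(x))=\bar\varphi(x)$. ∎

### C.3 The Lifted Action and the Test

**Lemma C.4.** *Formula (1) defines an action of $G$, and $\mathbf 1[v\ge zB]$ is an invariant threshold for every $z\in W$. For $|d|\le B$, computing $T^d\omega$ takes $O(1)$ arithmetic operations and at most one lookup of the form "is $z\in W$?". In particular, one lifted call uses one base call and at most one lookup.*

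*Proof.* The map $T$ is a permutation: its inverse reverses the direction, applies $T$, and reverses the direction again. The exponents in (1) telescope, so (1) is an action. A particle never crosses a wall, which proves invariance. Since $v$ occupies the leading bits, $\mathbf 1[v\ge zB]$ is a threshold on $\{0,1\}^n$.

The possible wall locations $0,B,\dots,ZB,N$ are at least $B$ apart. After the particle crosses or bounces off one of them, its next $B-1$ steps meet none. So at most one is met in $|d|\le B$ steps, and its location is determined by the initial state and the sign of $d$. Finally, the exponents in (1) have absolute value less than $2M\le B$. ∎

**Lemma C.5.** *Algorithm 2 evaluates $h$ at most $Sn$ times and $T^d$ at most $2S$ times. It has the following properties.*

1. *Suppose $h$ is invariant, $h(x^0(u_0))=0$, $h(x^1(u_0))=1$, and $u_1\in Gu_0$. Then the test accepts $d=e(u_1)-e(u_0)$.*
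2. *Suppose $W=\emptyset$. For every function $h$ and every integer $d$, the test accepts at most one of $d,d+1,\dots,d+S-1$.*

*Proof.* The number of evaluations of $h$ is at most $2+(S-1)(\log N+2)\le Sn$, and $T^d$ is evaluated twice for each $j$.

For item 1, choose $g$ with $gu_0=u_1$. Then $g\cdot((v,+1),u_0)=(T^d(v,+1),u_1)$ for every $v$. By invariance, all the checks in Step 3 pass.

For item 2, note that the points $v_j$ do not depend on $d$. Suppose the test accepts both $d'$ and $d'+j$, where $1\le j\le S-1$. Then

$$h(T^{d'+j}(v_j,+1),u_1)=0\qquad\text{and}\qquad h(T^{d'}(v_j+j,+1),u_1)=1 .$$

There are no interior walls and $v_j+j\le ZB<N$, so $T^j(v_j,+1)=(v_j+j,+1)$. The two arguments of $h$ are therefore equal, a contradiction. ∎

### C.4 Orbit Testing with an Oracle

Let $U$ be a set of $2m$ labels, with two distinguished labels $y_0\neq y_1$. The group acts on $G\times\{0,1\}$ by left multiplication on the first coordinate. A bijection $\Lambda:U\to G\times\{0,1\}$ transfers this action to $U$.

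Let $\mathcal P_{\rm same}$ and $\mathcal P_{\rm diff}$ be the laws of the transferred action for uniform $\Lambda$, conditioned on $y_0,y_1$ lying in the same orbit and in different orbits, respectively. The next lemma is a version of Shoup's generic lower bound. We prove it by counting transcripts, as in Patarin (2008).

**Lemma C.6.** *An algorithm making $Q$ calls distinguishes $\mathcal P_{\rm same}$ from $\mathcal P_{\rm diff}$ with advantage at most $8(Q+1)^2/m$.*

*Proof.* Put $A=2Q+2$, so that the claimed bound is $2A^2/m$. We may assume that $2A^2<m$ and that the algorithm is deterministic.

Define an ideal oracle that gives each label seen so far a distinct name $(a,j)$, where $a\in G$ and $j$ indexes a *root*. Initially $y_0$ and $y_1$ are roots, with names $(1_G,0)$ and $(1_G,1)$. It answers a call $(g,y)$ as follows.

- If $y$ has not been seen, it becomes a new root, with name $(1_G,j)$ for a new index $j$.
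- If $y$ now has name $(a,j)$, the answer is the label named $(ga,j)$. If there is no such label, a uniform unseen label is first given that name.

Fix a possible ideal transcript, with $k\le A$ labels of which $r$ are roots. Its ideal probability is at most $(2m-A)^{-(k-r)}$.

Now consider either real distribution. Choose a value $(a_j,i_j)\in G\times\{0,1\}$ for each root, subject to the required equality or inequality of $i_0$ and $i_1$. There are $(2m)^r/2$ choices. Each choice prescribes $\Lambda(y)=(aa_j,i_j)$ for the label $y$ named $(a,j)$.

Labels with the same root receive distinct values. Two labels with different roots receive the same value for at most a $1/m$ fraction of the choices. So at least a $1-A^2/(2m)$ fraction of the choices prescribe $k$ distinct values.

A uniform bijection satisfies each such prescription with probability at least $(2m)^{-k}$. These events are disjoint, and each implies both the conditioning event and the given transcript. The conditioning event has probability at most $m/(2m-1)$. The ratio of the real probability of the transcript to its ideal probability is therefore at least

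$$\Big(1-\frac{A^2}{2m}\Big)\Big(1-\frac1{2m}\Big)\Big(1-\frac A{2m}\Big)^{A}\ \ge\ 1-\frac{2A^2}m .$$

Both real transcript laws thus dominate $1-2A^2/m$ times the ideal law. Their total variation distance is at most $2A^2/m$. ∎

### C.5 The Oracle Lower Bound

*Proof of Theorem 4.2.* Set $S=\lceil16/\beta\rceil$ and $Z=S(t+m+2S)$. Let $K$ be the least power of two with $K\ge St$.

Pad $U$ with fixed points to the next power of two, and let $Y$ consist of $K$ disjoint copies of this set. Each copy will carry its own action. Write $y_0^i,y_1^i$ for the distinguished labels in copy $i$. With $M,B,N$ as in Section 5, the input length is $n=O_\beta(\log(tm))$.

Put $Q=Snq$. We may assume $Q\le m$, since otherwise the conclusion holds. We stop the learner and its hypothesis at their stated budgets, with default output zero, so that they are defined on every oracle.

For given actions on the copies and a given wall set $W$, consider the following experiment.

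1. Choose all offsets independently and uniformly from $\{0,\dots,M-1\}$.
2. Train the learner on the lifted action. To generate an example, choose a uniform copy $i'$, bit $b$, and group element $g$, and return $g\cdot x^b(y_0^{i'})$ with label $b$.
3. For a uniform index $i$, not revealed during training, run $\operatorname{Test}(h,y_0^i,y_1^i,d)$ with $d=e(y_1^i)-e(y_0^i)$.

**Step 1: one hidden wall.** Draw the actions on all copies independently from $\mathcal P_{\rm same}$, and let $W=\{z\}$ for a uniform $z\in\{1,\dots,Z\}$. By Lemma C.4, every outcome is a valid instance. So with probability at least $\beta$, the hypothesis is invariant and has error at most $1/4$.

The data distribution consists of $2K$ orbits of equal mass. Such a hypothesis is wrong on at most $K/2$ of them, so it is correct at both endpoints for at least half of the copies. By Lemma C.5(1), the experiment accepts with probability at least $\beta/2$.

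**Step 2: removing the wall.** The experiment makes at most $t+Q+2S\le Z/S$ wall lookups. When it is run with $W=\emptyset$, these lookups are independent of $z$, so they include $z$ with probability at most $1/S$. If they do not include $z$, the runs with and without the wall coincide. Thus the experiment with $W=\emptyset$ accepts with probability at least $\beta/2-1/S$.

**Step 3: different orbits.** Keep $W=\emptyset$. Fix $i$ and any actions on the copies for which $y_1^i\notin Gy_0^i$. For $0\le s<S$, let $e^{(s)}$ be obtained from $e$ by adding $s$ on the orbit of $y_1^i$. The laws of $e$ and $e^{(s)}$ have total variation distance at most $ms/M\le1/S$.

The lifted actions for $e$ and $e^{(s)}$ are identical. With the same random coins, the examples and the function $h$ are therefore identical too. The only change is that the test receives $d+s$. Hence

$$\Pr[\text{the test accepts }d]\le\Pr[\text{the test accepts }d+s]+1/S .$$

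Averaging over $s$ and applying Lemma C.5(2) shows that the experiment accepts with probability at most $2/S$.

**Step 4: a distinguisher.** Suppose we have an oracle drawn from $\mathcal P_{\rm same}$ or $\mathcal P_{\rm diff}$. Install it as a uniformly chosen copy $i$, and sample the other copies from $\mathcal P_{\rm same}$. Run the experiment with $W=\emptyset$ and this index $i$. Reject immediately if training, including the generation of examples, is about to use copy $i$. Only the test then calls the given oracle, so there are at most $Q$ such calls.

Under $\mathcal P_{\rm same}$, the index $i$ is independent of the uninterrupted training run, which uses at most $t$ copies. Early rejection therefore has probability at most $t/K\le1/S$. By Step 2, the distinguisher accepts with probability at least $\beta/2-2/S$.

Under $\mathcal P_{\rm diff}$, it accepts with probability at most $2/S$, by Step 3. Lemma C.6 now gives

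$$\frac{8(Q+1)^2}m\ \ge\ \frac\beta2-\frac4S\ \ge\ \frac\beta4 .$$

Substituting $Q=Snq$ proves the theorem. ∎

### C.6 The Computational Separation

Suppose there is an efficient learner with success probability at least $\beta$. Set $S=\lceil16/\beta\rceil$. We use the learner to decide an input $(p,m,a,b,a',b')$ of the problem in Appendix B.2.

**The reduction.** Let $\ell=2\lceil\log p\rceil$, and view $(\mathbb Z_p^*)^2$ as a subset of $Y=\{0,1\}^\ell$. Let $G=\mathbb Z_m$ act on this subset by

$$z\cdot(\alpha_1,\alpha_2)=(a^z\alpha_1,\ b^z\alpha_2),$$

and let it fix all other strings. Set

$$u_0=(1,1),\qquad u_1=(a',b'),\qquad Z=m,\qquad W=\{z\in\{1,\dots,m\}:z\cdot u_0=u_1\}.$$

Membership in $W$ can be tested in polynomial time. The input is a yes-instance exactly when $W\neq\emptyset$.

Take $\lambda=\lceil(2\ell)^{1/\gamma}\rceil$, so that each advantage in Appendix B.1 is at most $\eta=2^{-2\ell}$. For offsets $e$ given by a circuit, let $C[e]$ be a circuit for the lifted action, with its group argument read modulo $m$. By Lemma C.4 it has polynomial size. Pad all such circuits used below to a common size, which is a fixed polynomial in $\ell$.

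The reduction proceeds as follows.

1. Sample a puncturable function $F_{\mathsf k}:Y\to\{0,\dots,M-1\}$, and compute
$$\widehat C=\operatorname{Obf}(1^\lambda,C[F_{\mathsf k}]),\qquad d=F_{\mathsf k}(u_1)-F_{\mathsf k}(u_0).$$
2. Run the learner on $\widehat C$. Generate each example by using $\widehat C$ to apply a uniform group element to $x^0(u_0)$ or $x^1(u_0)$, chosen with equal probability and labeled $0$ or $1$, respectively. If the learner exceeds its time bound or does not output a Boolean circuit on $X$, take $h=0$.
3. Return $\operatorname{Test}(h,u_0,u_1,d)$.

The reduction runs in polynomial time. Uniform elements of $\mathbb Z_m$ can be sampled up to exponentially small error, which changes the probabilities below by $o(1)$. Steps 2 and 3 depend on $\mathsf k$ only through the pair $(\widehat C,d)$.

**Lemma C.7.** *Fix a polynomial bound on the size of distinguishers. For every sufficiently long no-instance and every $0\le s<S$, the pairs $(\widehat C,d)$ and $(\widehat C,d+s)$ can be distinguished with advantage at most $2/S$.*

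*Proof.* Write $b=a^\xi$. Define

$$f(\alpha_1,\alpha_2)=\mathbf 1[\alpha_2\ne\alpha_1^{\xi}]$$

on $(\mathbb Z_p^*)^2$, and set $f=0$ elsewhere. This function is invariant under the base action and has a polynomial-size circuit. We have $f(u_0)=0$, and $f(u_1)=1$ because the input is a no-instance. The exponent $\xi$ is used only in this analysis.

Identify $Y$ with $\{0,\dots,2^\ell-1\}$. For offsets $e$ given by a circuit, write

$$\mathcal V(e)=\big(\operatorname{Obf}(1^\lambda,C[e]),\ e(u_1)-e(u_0)\big).$$

For $0\le j\le2^\ell$, let

$$e_j(u)=F_{\mathsf k}(u)+s\,f(u)\,\mathbf 1[u<j].$$

These offsets lie in $\{0,\dots,2M-1\}$. Since $e_0=F_{\mathsf k}$ as functions, $(\widehat C,d)$ and $\mathcal V(e_0)$ can be distinguished with advantage at most $\eta$.

Fix $j<2^\ell$. The functions $e_j$ and $e_{j+1}$ agree except possibly at $j$. Let $e_j[\rho]$ be the function that agrees with them away from $j$ and takes the value $\rho$ at $j$. It has a circuit that contains $\rho$ and the punctured key $\mathsf k\{j\}$ in place of $\mathsf k$. With $\rho$ uniform in $\{0,\dots,M-1\}$, consider $\mathcal V(e)$ along the following sequence.

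| Offsets $e$ | Justification of the step from the previous row | Advantage at most |
|---|---|---|
| $e_j$ | | |
| $e_j[F_{\mathsf k}(j)]$ | obfuscation of equivalent circuits | $\eta$ |
| $e_j[\rho]$ | security at the punctured point | $\eta$ |
| $e_j[\rho+sf(j)]$ | total variation distance | $s/M$ |
| $e_j[F_{\mathsf k}(j)+sf(j)]$ | security at the punctured point | $\eta$ |
| $e_{j+1}$ | obfuscation of equivalent circuits | $\eta$ |

In the obfuscation steps we condition on the keys. The second component of $\mathcal V$ is then the same on both sides and can be hardwired into the distinguisher. In the puncturing steps, both components are efficiently computable from the punctured key, the challenge value, and the circuit for $f$.

Finally, $e_{2^\ell}=F_{\mathsf k}+sf$. Since $f$ is invariant,

$$e_{2^\ell}(gu)-e_{2^\ell}(u)=F_{\mathsf k}(gu)-F_{\mathsf k}(u)\qquad\text{for all }g,u .$$

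So $C[e_{2^\ell}]$ and $C[F_{\mathsf k}]$ compute the same function, while $e_{2^\ell}(u_1)-e_{2^\ell}(u_0)=d+s$. Hence $\mathcal V(e_{2^\ell})$ and $(\widehat C,d+s)$ can be distinguished with advantage at most $\eta$.

Summing over all steps, the total advantage is at most

$$2\eta+2^\ell\Big(4\eta+\frac SM\Big)\le6\cdot2^{-\ell}+\frac1S\le\frac2S$$

for large $\ell$. ∎

*Proof of Theorem 4.3.* On a yes-instance, $W\ne\emptyset$ and $u_1\in Gu_0$. By Lemma C.4, the examples are labeled by an invariant threshold. Their distribution is invariant and consists of two orbits of mass $1/2$ each.

With probability at least $\beta-o(1)$, the hypothesis is invariant and has error at most $1/4$. It is then correct on both orbits, and the reduction accepts by Lemma C.5(1).

On a no-instance, $W=\emptyset$. Apply Lemma C.7, with Steps 2 and 3 of the reduction as the distinguisher, and then Lemma C.5(2):

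$$
\Pr[\text{the test accepts }d]\le\frac2S+\frac1S\sum_{s=0}^{S-1}\Pr[\text{the test accepts }d+s]\le\frac3S\le\frac{3\beta}{16}.
$$

The two acceptance probabilities are separated by a positive constant on all sufficiently long inputs. A constant number of independent repetitions therefore decides the decisional Diffie–Hellman problem in randomized polynomial time, contrary to the assumption. ∎
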